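\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb,float,fullpage}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\dd}{\mathrm{d}}

\title{The Price of Exactness in Black-Box Anytime Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain that is stopped at a real-time deadline need not preserve its
target, because compute times and states are dependent. The multiple chain
construction of Murray, Singh and Lee addresses this bias in the limit of a
large budget. We determine what is possible at a finite budget $t$, for
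procedures that receive $K$ independent draws from the target, call an unknown
kernel as a black box on one processor, and return unweighted states. If a step
takes time $\mu$ on average and never more than a known $b$, the best
worst-case efficiency compatible with exact invariance is $1-(1-\mu/b)^K$, to
within a factor $1-b/t$. A rule for sharing the processor attains this rate
after a fixed set-up time, and is exact at every deadline without being told
it. For ergodic kernels and $K\ge3$, the optimal long-run efficiency of exact
schedules that look only at timings is $\min\{1,K\mu/b\}$. If only a $p$th
moment of the compute time is bounded, the minimax bias at a fixed efficiency
is of order $K^{-p}$, for every budget above a multiple of $K$. The multiple
chain construction, by comparison, can have bias of order $1/K$ even when every
step takes one or two units of time.
\end{abstract}

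\section{Introduction}

In a distributed sequential Monte Carlo (SMC) sampler, each processor applies
Markov chain Monte Carlo (MCMC) moves to its particles and then waits for the
others before resampling. A common deadline for the moves does away with the
wait. It also makes the number of moves depend on the states visited, so that
the moves may no longer preserve their target distribution.

\citet{Murray2016} identified this problem and proposed a remedy that needs no
knowledge of the kernel or its compute times: run the chains in turn, include
one spare, and drop whichever chain is being updated at the deadline. Their
justification is a limit in which the budget grows and the chains forget their
starting points. In SMC, however, a particle often receives only a few moves.
Those moves are justified by invariance, which holds for a fixed number of
steps however slowly the kernel mixes. Can a better anytime construction retain
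invariance, and what would it cost?

There is an obvious answer if no step can take longer than $b$. With $K$
particles and budget $t$, give each particle $\lfloor t/(Kb)\rfloor$ moves.
When the mean time per step is $\mu$, this uses at most a fraction $\mu/b$ of
the processor. One might hope to recover all the rest by measuring the speed of
each chain, pausing slow calls, retrying them, or discarding chains.

Our first contribution is to find how much can be recovered. Over all exact
black-box procedures with unweighted outputs, the minimax efficiency is
\[
1-\left(1-\frac{\mu}{b}\right)^{K},
\]
to within a factor $1-b/t$. The obstruction is a conservation law: exactness
prevents chains from being advanced further than they could have been had their
own steps been slow. In particular, a fixed number of chains cannot guarantee
both exactness and a positive efficiency when no bound $b$ is available.

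Our second contribution is a family of exact schedules in which the speed of
each chain is set by the others. The simplest attains the rate above after a
set-up period, and need not know the deadline. For ergodic kernels and
$K\ge3$, another comes arbitrarily close to efficiency $\min\{1,K\mu/b\}$ as
$t\to\infty$. Among exact schedules that look only at timings, this is optimal
for every such kernel. Our third contribution is to find the order of the
minimax bias at a fixed efficiency when the bound $b$ is replaced by a moment
condition.

The closest earlier work is that of \citet{Murray2016}, and its extension to
parallel tempering by \citet{dAvigneau2021}. Both rest on the stationary
distribution of the real-time process. \citet{Glynn1990,Glynn1991} obtain
unbiased estimators from independent replications under a budget, provided that
at least one replication is allowed to finish, and \citet{Jacob2020} apply this
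to coupled Markov chains. \citet{Paige2014} avoid synchronisation by
restructuring SMC. Dependence between run time and output also motivates
interruptible perfect sampling \citep{Fill1998,Crank2002}, where the aim is to
reach the target rather than to remain at it. We know of no earlier bound on
the progress or the bias of arbitrary black-box moves under a deadline.

Several ideas come from elsewhere. The conservation law is a mass transport
argument, akin to those for invariant transports \citep{Last2009} and for the
index of a cellular automaton \citep{Gross2012}. Passing unused worst-case time
to later jobs is standard in real-time scheduling \citep{Shen1993}. Tuning one
chain by means of the others is familiar from ensemble MCMC \citep{Gilks1994},
and shares that ignore the recipient's own report appear in impartial division
\citep{deClippel2008}. The product form of our shared schedule is a relative of
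insensitivity in processor-sharing networks \citep{Bonald2002}.

Section~\ref{sec:framework} sets out the model and states the limits.
Section~\ref{sec:methods} gives the algorithms that attain them, and
Section~\ref{sec:examples} works through two examples.
Section~\ref{sec:discussion} describes what the bounds leave open, and
Section~\ref{sec:conclusion} concludes. Proofs are collected in
Appendix~\ref{sec:proofs}.

\section{Framework\label{sec:framework}}

A \emph{model} consists of a joint kernel $Q(\dd y,\dd h\mid x)$ for the next
state and the \emph{hold time} needed to compute it, together with a target
$\pi$ that is invariant for the marginal kernel $\kappa(\dd y\mid x)$. The
state space is standard Borel, and is identified with a subset of $[0,1]$. In
each model $H\ge\epsilon$ for some $\epsilon>0$, and the mean $\mu=\E[H]$ is
finite. Expectations and probabilities concerning $H$ are taken in
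stationarity. For a chain $(X_n)$ with hold times $(H_n)$, write
$A_n=H_0+\dots+H_{n-1}$.

Let $\Q(b)$ be the class of models with $H\le b$, and $\Q(b,\mu)$ the subclass
with mean $\mu$. A model is \emph{finite} if its state space is, and
\emph{regular} if, in addition, all entries of $\kappa$ are positive. Regular
models with bounded hold times meet the standing assumptions of
\citet{Murray2016}. A model is \emph{reversible} if $\kappa$ is
$\pi$-reversible. It is \emph{ergodic} if $A_n/n\to\mu$ almost surely in
stationarity, as holds for a Harris recurrent chain.

A \emph{procedure} receives $K$ independent inputs from $\pi$. It may start a
call from any input, or from the result of any completed call. A call from $x$
makes a fresh, hidden draw $(y,h)$ from $Q(\cdot\mid x)$, and reveals $y$ once
it has received $h$ units of processor time. The procedure may pause or abandon
calls, and may divide the processor among finitely many calls in any shares
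that sum to at most one. Its decisions take no time. They may use a random
seed, all states and timings observed so far, and the parameters of the
problem, including the deadline $t$. It has no other access to the model.

Input $k$ and its descendants form \emph{tree} $k$. At time $t$ the procedure
returns states $Y_1,\dots,Y_m$ from $m$ distinct trees, where $1\le m\le K$ is
fixed. Distinct trees are required because outputs with a common ancestor would
tend to agree in any coordinate that the kernel rarely changes. A procedure is
\emph{blind} if it ignores the values of the states. It is a \emph{scheduler}
if it starts at most one call from each vertex, so that every tree is a path.
The multiple chain construction, started from draws of $\pi$ with zero lag, is
a blind scheduler with $m=K-1$. Note that our $K$ counts the spare chain.

Let $R_k$ be the height of tree $k$ at time $t$. Let $I_k$ indicate that it
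supplies an output, and let $J_k$ be the depth of that output, with $J_k=0$ if
there is none. The expected number of moves delivered, the efficiency and the
bias are
\[
G(Q)=\E\sum_{k=1}^KJ_k,\qquad
\eff(Q)=\frac{\mu\,G(Q)}{t},\qquad
\bias(Q)=\sup_S\Bigl|\frac1m\sum_{i=1}^m\PP(Y_i\in S)-\pi(S)\Bigr|.
\]
A procedure is \emph{exact} on a class if its outputs are independent draws
from $\pi$ for every model in the class. Our constructions for $\Q(b)$ are
exact with $m=K$. The matching impossibility results allow any $m$, and assume
only zero bias.

\subsection{Limits on exact procedures}

Looking at the states does not help in the worst case. Given a procedure $\A$,
let $\A^\circ$ be the blind procedure that runs $\A$ but shows it a fresh
uniform label in place of each state. If $\A$ is a scheduler, so is $\A^\circ$.

\begin{prop}\label{prop:blind}
For every finite model $Q$ and $\delta>0$, there are regular models $Q'$ and
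$Q''$ such that
\[
G_{\A}(Q')\le G_{\A^\circ}(Q)+\delta,\qquad
\bias_{\A}(Q'')\ge\bias_{\A^\circ}(Q)-\delta.
\]
Both have the same stationary law of $H$ as $Q$, and each of their conditional
laws of $H$ given the state is one of those of $Q$. Both are reversible if $Q$
is.
\end{prop}

The next result is the conservation law. For a blind procedure and a model $Q$,
let $\E_{k,c}$ refer to the run in which every call in tree $k$ takes time $c$,
while the other trees follow $Q$.

\begin{prop}\label{prop:flux}
Let $0<\mu<b$, and let a blind procedure have zero bias on $\Q(b,\mu)$. For all
$Q\in\Q(b,\mu)$ and $c\in(0,b]$,
\begin{equation}\label{eq:flux}
G(Q)\le\sum_{k=1}^K\E_{k,c}[R_k].
\end{equation}
If $Q$ is finite, zero bias is needed only on the finite members of
$\Q(b,\mu)$. If $Q$ is also reversible and the procedure is a scheduler, it is
needed only on the finite reversible members.
\end{prop}

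To see why, imagine a rare stretch of states on which steps take time $c$.
Chains that start just beyond it notice nothing unusual, and move away at the
usual rate. Only chains emerging from the stretch can replace them.

\begin{cor}\label{cor:speed}
A blind procedure with zero bias on $\Q(b)$ has
$G(Q)\le K\lfloor t/b\rfloor$ for every $Q\in\Q(b)$. If $b>t$, it can only
return its inputs.
\end{cor}

Slow chains must also compete with one another for the processor. Accounting
for this gives the sharp constant, which is our main result.

\begin{prop}\label{prop:minimax}
Let $0<\mu<b\le t$. With the supremum taken over procedures that are exact on
$\Q(b,\mu)$,
\[
\Bigl(1-\frac bt\Bigr)\Bigl[1-\Bigl(1-\frac\mu b\Bigr)^K\Bigr]
\;\le\;\sup_{\A}\,\inf_{Q\in\Q(b,\mu)}\eff_{\A}(Q)
\;\le\;1-\Bigl(1-\frac\mu b\Bigr)^K.
\]
The upper bound remains true if only zero bias is required and the class is
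restricted to its regular members. For schedulers, it may be restricted further
to its regular reversible members.
\end{prop}

The worst models here mix slowly compared with the deadline. For a fixed model
and a growing budget, the answer is different.

\begin{prop}\label{prop:ergodic}
Consider families of blind schedulers, indexed by $t$, that are exact on
$\Q(b)$.
\begin{enumerate}
\item Every such family has $\limsup_{t\to\infty}\eff(Q)\le\min\{1,K\mu/b\}$
for every ergodic $Q\in\Q(b)$.
\item If $K\ge3$ and $\gamma>0$, there is such a family, with $m=K$, for which
$\liminf_{t\to\infty}\eff(Q)\ge(1-\gamma)\min\{1,K\mu/b\}$ for every ergodic
$Q\in\Q(b)$. It needs no knowledge of $\mu$.
\item Part 2 fails for $K=2$. At every $t$, the efficiency is at most $12/13$
either when $H\equiv b/2$ or when $H\equiv3b/4$.
\end{enumerate}
\end{prop}

Thus about $b/\mu$ chains are needed for an exact schedule to make full use of
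the processor. With $K=b/\mu$ large, the minimax efficiency is close to
$1-1/e$, and ergodicity recovers the remainder.

\subsection{Limits on approximate procedures}

We now allow some bias. Returning the inputs unchanged has none, so progress
must be demanded. For $0<\eta<1$, call a procedure \emph{$\eta$-efficient} if
$\eff(Q)\ge\eta$ for every regular model with $H\equiv1$.

\begin{prop}\label{prop:bias}
Let $t\ge8K/\eta$ and $0<q\le\eta^2/(64K)$. For every $\eta$-efficient
procedure there is a regular model with $H\in\{1,8K/\eta\}$ and
$\PP(H\ne1)\le q$ on which the bias is at least $q$.
\end{prop}

Let $\Psi$ be convex and strictly increasing on $[0,\infty)$, with $\Psi(0)=0$
and $\Psi(1)=1$.

\begin{cor}\label{cor:rate}
Let $t\ge8K/\eta$ and $(1-\eta)K\ge1$. With the infimum taken over
$\eta$-efficient procedures,
\[
\frac{\eta}{8\,\Psi(8K/\eta)}
\;\le\;\inf_{\A}\,\sup_{Q:\,\E[\Psi(H)]\le2}\bias_{\A}(Q)
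\;\le\;\frac{2}{\Psi((1-\eta)K)}.
\]
\end{cor}

For fixed $\eta$, the minimax bias is therefore $\Theta(K^{-p})$ under a bound
on the $p$th moment, $p\ge1$, and $e^{-\Theta(K)}$ under a bound on an
exponential moment. Neither side of the inequality depends on $t$. Pooling the
outputs of independent processors leaves the bias unchanged, so what matters is
the number of particles on each.

\section{Methods\label{sec:methods}}

\subsection{A serial schedule}

When the deadline is known, Algorithm~\ref{alg:serial} plans each chain for the
worst case and passes the unused time to the next.

\begin{algorithm}[ht]
\begin{enumerate}
\item Set $T_1=t$.
\item For $k=1,\dots,K$
\begin{enumerate}
\item Run chain $k$ for $n_k=\lfloor T_k/b\rfloor$ steps, or until the deadline.
\item Set $Y_k=X^k_{n_k}$ if these steps finish, and $Y_k=X^k_0$ otherwise.
\item Set $T_{k+1}=(T_k-A^k_{n_k})_+$.
\end{enumerate}
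\end{enumerate}
\caption{Serial moves with parameter $b$.\label{alg:serial}}
\end{algorithm}

\begin{prop}\label{prop:serial}
Algorithm~\ref{alg:serial} is exact on $\Q(b)$, where its efficiency is at
least $(1-b/t)[1-(1-\mu/b)^K]$. On any model, its bias is at most
$\E[\Psi(H)]/\Psi(b)$.
\end{prop}

\subsection{A shared schedule}

The serial schedule needs the deadline, and it favours the early chains. To
remove both drawbacks, give each chain a virtual clock $u_k$. Divide its path
into blocks of $n$ steps, and assign $\beta$ units of virtual time to each
block. Within a block, a \emph{load} $\lambda:[0,\beta)\to[0,1]$ specifies the
processor time reserved per unit of virtual time. It is a right-continuous step
function with finitely many jumps, obtained from the hold times of that block
by a fixed rule. We require that
\begin{enumerate}
\item[(L1)] $\int_0^\beta\lambda$ is at least the total hold time of the block;
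\item[(L2)] $\lambda(u)$ is known once the block has been offered
$\int_0^u\lambda$ units of processor time.
\end{enumerate}
Write $\lambda_k$ for the current load of chain $k$, and $\lambda_{-k}$ for the
loads of the others. A \emph{speed rule} is a measurable function
$\phi:[0,1]^{K-1}\to(0,1]$, bounded away from zero, with
\begin{equation}\label{eq:capacity}
\sum_{k=1}^K\lambda_k\,\phi(\lambda_{-k})\le1
\qquad\text{for all }(\lambda_1,\dots,\lambda_K)\in[0,1]^K.
\end{equation}
These ingredients define Algorithm~\ref{alg:shared}.

\begin{algorithm}[ht]
\begin{enumerate}
\item Draw $U_k$ independently and uniformly from $[0,\beta)$, and set
$u_k=U_k$.
\item Offer chain $k$ the $\int_0^{U_k}\lambda$ units of time due to its first
block. Wait until real time $K\beta$.
\item From then on, advance $u_k$ at speed $\phi(\lambda_{-k})$, and give the
current block of chain $k$ the share $\lambda_k\phi(\lambda_{-k})$ of the
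processor.
\item When interrupted, return $Y_k=X^k_{n\lfloor u_k/\beta\rfloor}$.
\end{enumerate}
\caption{Shared moves. Each instruction applies to all $K$
chains.\label{alg:shared}}
\end{algorithm}

\begin{prop}\label{prop:shared}
At every deterministic time $t$, the outputs of Algorithm~\ref{alg:shared} are
independent draws from $\pi$, and
\[
\E[J_k]=(t-K\beta)_+\,\frac n\beta\;\E[\phi(\Lambda_1,\dots,\Lambda_{K-1})].
\]
Here the $\Lambda_j$ are independent copies of the load of a stationary block
at a uniform point of $[0,\beta)$.
\end{prop}

No mixing is assumed. The chains affect one another, but the speed of a clock
does not depend on its own position, so their joint motion preserves volume.

For $Q\in\Q(b)$, the simplest choice is
\begin{equation}\label{eq:simple}
n=1,\qquad\beta=b,\qquad\lambda(u)=\mathbb{I}\{u<H\},\qquad
\phi(\lambda_{-k})=\frac1{1+\sum_{j\ne k}\lambda_j}.
\end{equation}
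Each step is padded to length $b$ in virtual time, and the chains with real
work to do share the processor equally.

\begin{cor}\label{cor:shared}
With the choice \eqref{eq:simple}, Algorithm~\ref{alg:shared} is exact on
$\Q(b)$ at every deadline, and
$\eff(Q)=(1-Kb/t)_+[1-(1-\mu/b)^K]$ for every $Q\in\Q(b)$.
\end{cor}

\subsection{Using ergodicity\label{sec:ergodic}}

Under \eqref{eq:simple}, the processor idles whenever all chains are in their
padding. Long blocks allow a steadier load. Let $K\ge3$ and $0<\delta<1$, and
put $L=\lceil1/\delta\rceil$ and $d=\lceil\sqrt{t/b}\,\rceil$. A block consists
of batches $0,\dots,L$, each of $d$ steps. Its virtual time consists of slots
$0,\dots,L+1$, each of length $db$. Let $\hat r_i\le1$ be the total hold time
of batch $i$ divided by $db$, and set $\rho=\min\{1,\hat r_0+\delta\}$.

Slots $0$ and $L+1$ have load $1$. Slot $i\in\{1,\dots,L\}$ has load $\rho$ if
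$\hat r_j\le\rho$ for all $1\le j<i$, and load $1$ otherwise. A chain thus
estimates its needs from the first batch, and reverts to the worst case if the
estimate proves too low. The speed rule is $\phi=(1-\delta)\phi_0+\delta/K$,
where
\[
\phi_0(\lambda_{-k})=
\min\Bigl\{1,\frac1{K(\max\lambda_{-k}+2\delta)}\Bigr\}\;
\mathbb{I}\{\max\lambda_{-k}-\min\lambda_{-k}\le\delta\}.
\]
When the loads nearly agree, the chains advance together. When one load is far
from the rest, the other chains almost stop. This is the schedule of
Proposition~\ref{prop:ergodic}(2).

\section{Examples\label{sec:examples}}

\subsection{The multiple chain construction}

Take two equally likely states with hold times $1$ and $2$, and let $\kappa$ be
the identity. Run $K\ge2$ chains in turn, and drop the working chain at time
$t=j\,(2K)!+3/2$, for any integer $j\ge0$. A round takes a fixed integer time
between $K$ and $2K$, so a new round starts at $j\,(2K)!$. The dropped chain is
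the first if that chain is slow, and otherwise the second. It is therefore slow
with probability $3/4$, and the bias of the remaining chains is $1/(4(K-1))$.
By Proposition~\ref{prop:blind}, regular models come arbitrarily close to this
value. On the same models, Algorithms~\ref{alg:serial} and~\ref{alg:shared}
with $b=2$ have no bias.

The cost of exactness grows with $b/\mu$. The cluster experiment of
\citet{Murray2016} has 32 parameter particles per processor. For $K=32$, the
ceiling in Proposition~\ref{prop:minimax} is about $0.966$, $0.275$ and $0.032$
when $b/\mu$ is $10$, $100$ and $1000$, respectively.

\subsection{Independent hold times}

If $\E[H\mid x]$ does not depend on $x$, the limiting length bias vanishes
\citep[Corollary~2]{Murray2016}. The bias at a finite deadline need not.

\begin{prop}\label{prop:iid}
Let $t\ge1$ and $0<q\le1/(2t)$. For every $\eta$-efficient procedure there is a
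regular reversible model with bias at least $\eta tq/(6m)$ in which, from every
state, $H=t+1$ with probability $q$ and $H=1$ otherwise.
\end{prop}

Taking $q=1/(2t)$ gives $\E[H\mid x]=3/2$ and bias at least $\eta/(12K)$. A
bound on $\sup_x\E[H\mid x]$, the quantity that \citet{Murray2016} assume to be
finite, therefore cannot guarantee a bias of smaller order than $1/K$. Taking
$q=1/(2(t+1)^p)$ shows that the rate $K^{-p}$ is also unavoidable for
reversible kernels when $t$ is proportional to $K$, that is, with a fixed
budget per particle.

\section{Discussion\label{sec:discussion}}

The bounds concern the generality in which the anytime framework was posed,
where a hold time may depend in any way on the transition being computed. They
do not exclude better procedures that use the internal structure of a kernel,
or a symmetry in its costs. For procedures that branch, and that need be exact
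only on reversible kernels, we have not determined the minimax efficiency. The
kernels of Proposition~\ref{prop:bias} are non-reversible and depend on $t$, so
there is no conflict with convergence for a fixed kernel as $t\to\infty$.

We have studied one move step, begun from draws of $\pi$. A scheme that carries
an interrupted call from one deadline to the next, as anytime parallel
tempering does, has a different initial condition. We have also taken the
outputs to be unweighted, and importance weights may permit more progress.
Exact invariance does not by itself imply unbiased SMC estimates of normalising
constants, and we make no claim about those.

Finally, scheduling decisions are free in our model. This strengthens the
impossibility results, but idealises Algorithm~\ref{alg:shared}, whose overhead
we have not measured. Algorithm~\ref{alg:serial} reads the clock once per chain
and, on $\Q(b)$, never interrupts a call.

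\section{Conclusion\label{sec:conclusion}}

For black-box moves with unweighted outputs, exact invariance at a deadline
requires a bound $b$ on the time of a step if any efficiency is to be
guaranteed. With $K$ chains and a budget much larger than $b$, the best
guarantee is $1-(1-\mu/b)^K$, and explicit schedules approach it. Without such
a bound, the minimax bias is set by the chance that a step takes about $K$
times longer than usual.

\appendix
\section{Proofs\label{sec:proofs}}

At most $t/\epsilon$ calls complete by the deadline, so
$\sum_kJ_k\le\sum_kR_k\le t/\epsilon$. The run of a blind procedure is
determined by its seed and the hold times of its calls.

\begin{proof}[Proof of Proposition \ref{prop:blind}]
Let $\mathbb{X}$ be the support of $\pi$. Define a model on
$\mathbb{X}\times\{1,\dots,N\}$ as follows. From $(x,i)$, draw $(y,h)$ from
$Q(\cdot\mid x)$. With probability $1/N$, replace $y$ by a fresh draw from
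$\pi$. Then choose a new index uniformly. The target is the product of $\pi$
and the uniform law. This model is regular, has the stated hold time laws, and
is reversible if $Q$ is. Name its states by independent uniform points of
$[0,1]$.

A procedure sees at most $n=K+t/\epsilon$ states. The replacement and the index
for a call can be drawn when it completes. Outside an event of probability at
most $(n+n^2)/N$, no replacement occurs and no index is seen twice, so each
name seen is a fresh uniform variable. With the names averaged out, the run of
$\A$ can therefore be coupled to that of $\A^\circ$ on $Q$ with failure
probability tending to zero as $N\to\infty$.

Hence the average of $G_{\A}$ over namings tends to $G_{\A^\circ}(Q)$. For each
$S\subseteq\mathbb{X}$, the average expected number of outputs in
$S\times\{1,\dots,N\}$ likewise tends to the expected number of outputs of
$\A^\circ$ in $S$. Take $S$ attaining the bias and $N$ large. For each of the
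two claims, choose a naming at least as extreme as the average.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flux}]
\emph{Step 1: one unusual input.} Let $Q_1\in\Q(b)$ have target $\pi_1$. Write
$\PP_{k,Q_1}$ for the run in which tree $k$ starts from $\pi_1$ and follows
$Q_1$, while the others follow $Q$. Form the disjoint union of three models:
$Q_1$ with weight $p$, a one-state model with weight $Cp$, and $Q$ with the
remaining weight. Give the one-state model hold time $b$ or $\mu/2$, and choose
the constant $C\ge0$ so that the union has mean hold time $\mu$.

For a set $S$ of states of $Q_1$, zero bias makes the expected number of
outputs in $S$ equal to $mp\,\pi_1(S)$. Such an output requires an input in
$Q_1$, and two inputs lie outside $Q$ with probability $O(p^2)$. Dividing by
$p$ and letting $p\to0$ gives
\begin{equation}\label{eq:tagged}
\sum_{k=1}^K\PP_{k,Q_1}(\text{tree $k$ supplies an output in }S)=m\,\pi_1(S).
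\end{equation}

\emph{Step 2: an unusual stretch.} Put $\epsilon'=\min\{\epsilon,c\}$ and fix
an integer $D>t/\epsilon'$, so that all depths below are less than $D$. Let
$Q_1$ be $Q$ with an added coordinate $z\in\mathbb{Z}/3D\mathbb{Z}$, which is
uniform under $\pi_1$ and increases by one at each step. When
$z\in\{-D,\dots,-1\}$, replace the hold time by $c$. Apply \eqref{eq:tagged} to
$S=\{0\le z<D\}$ and multiply by $3D$. The right side becomes $mD$, and the
left side becomes a sum over the initial value of $z$ in tree $k$.

From $z\in\{0,\dots,D-1\}$, the tree cannot reach the altered stretch. The
timings then have the same law as under $Q$, so these values contribute
\[
\sum_{k=1}^K\sum_{z=0}^{D-1}\PP(I_k=1,\;J_k<D-z)
=\sum_{k=1}^K\E[I_k(D-J_k)]=mD-G(Q).
\]
From $z\in\{D,\dots,2D-1\}$, the tree cannot reach $S$. From $z=-i$, with
$1\le i\le D$, it must attain height $i$ to reach $S$. Until it does so, all
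its calls take time $c$. The probability is thus at most
$\PP_{k,c}(R_k\ge i)$. Summing over $i$ and $k$ yields
$mD\le mD-G(Q)+\sum_k\E_{k,c}[R_k]$, which is \eqref{eq:flux}. If $Q$ is
finite, every model used was finite.

\emph{Step 3: reversible models.} Suppose that $Q$ is finite and reversible,
and that a scheduler has zero bias on the finite reversible members of
$\Q(b,\mu)$. Step 1 gives \eqref{eq:tagged} for finite reversible $Q_1$. It
suffices to deduce it for the model of Step 2.

For $g\in[\epsilon',b]^D$, let $p_{k,n}(g)$ be the probability that chain $k$
supplies an output at depth $n$, when its successive hold times are $g$ and the
other chains follow $Q$. Fix $h_{-D},\dots,h_{D-1}\in[\epsilon',b]$. Consider
the reversible chain on $\{0,\dots,D\}$ that steps down with probability
$\gamma$ and up otherwise, staying put if the step would leave the interval.
Let $j\to j-1$ take time $h_{-j}$, let $j\to j+1$ take time $h_j$, and let
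staying put take time $b$. For this chain, \eqref{eq:tagged} with $S=\{0\}$
reads
\[
\sum_{k=1}^K\sum_{n=0}^{D-1}\E[p_{k,n}(H_0,\dots,H_{D-1})\mid X_n=0]=m.
\]
Given $X_n=0$, reversibility shows that $X_i=|i-n|$ for all $0\le i\le D$, with
probability tending to one as $\gamma\to0$. On that event $H_i=h_{i-n}$ for
$0\le i<D$. Therefore
\begin{equation}\label{eq:balance}
\sum_{k=1}^K\sum_{n=0}^{D-1}p_{k,n}(h_{-n},\dots,h_{D-1-n})=m
\end{equation}
for every choice of the $h_i$. Now take a two-sided stationary version
$(X_i,H_i)_{i\in\mathbb{Z}}$ of the model of Step 2. Put $h_i=H_i$ in
\eqref{eq:balance}, multiply by $\mathbb{I}\{X_0\in S\}$, and take
expectations. Shifting time by $n$ in the $n$th term gives
\[
\sum_{k=1}^K\sum_{n=0}^{D-1}
\E[p_{k,n}(H_0,\dots,H_{D-1})\,\mathbb{I}\{X_n\in S\}]=m\,\pi_1(S),
\]
which is \eqref{eq:tagged}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:speed}]
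A tree whose calls all take time $b$ has height at most $\lfloor t/b\rfloor$.
This settles the case $\mu=b$. For $\mu<b$, take $c=b$ in \eqref{eq:flux}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
The lower bound follows from Proposition~\ref{prop:serial}. For the upper
bound, let $\A$ have zero bias on the regular members of $\Q(b,\mu)$. By
Proposition~\ref{prop:blind}, $\A^\circ$ has zero bias on all finite members.

Fix $0<a<\mu$ and put $r_a=(\mu-a)/(b-a)$. Let $Q$ have the identity kernel on
two states: a slow state with probability $r_a$ and hold time $b$, and a fast
state with hold time $a$. Its mean hold time is $\mu$. For this model,
$\E_{k,b}$ is conditional expectation given that input $k$ is slow. The slow
trees have total height at most $t/b$, and with probability $(1-r_a)^K$ there
are none. By \eqref{eq:flux},
\[
G_{\A^\circ}(Q)\le\frac1{r_a}\,\E\sum_{k\text{ slow}}R_k
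\le\frac{t}{b\,r_a}\bigl[1-(1-r_a)^K\bigr].
\]
Proposition~\ref{prop:blind} transfers this bound, up to any $\delta>0$, to
$\A$ on a regular member of $\Q(b,\mu)$. Let $a,\delta\to0$, so that
$r_a\to\mu/b$. Since $Q$ is reversible, the reversible versions of
Propositions~\ref{prop:blind} and~\ref{prop:flux} give the claim for
schedulers.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ergodic}]
\emph{Part 1.} Corollary~\ref{cor:speed} gives the bound $K\mu/b$. A scheduler
satisfies $\sum_kA^k_{R_k}\le t$, so ergodicity gives
$\limsup_{t\to\infty}\mu\sum_kR_k/t\le1$ almost surely. This ratio is at most
$\mu/\epsilon$, so the bound also holds in expectation.

\emph{Part 2.} We check the schedule of Section~\ref{sec:ergodic}, for which
$n=(L+1)d$ and $\beta=(L+2)db$. Batch $0$ finishes within slot $0$, which
determines $\rho$. Suppose that $\hat r_j\le\rho$ for all $1\le j<i$. By the
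end of slot $i$, batch $i$ has then finished or received at least $\rho db$
units of time, so it is known whether $\hat r_i\le\rho$. This gives (L2).
Condition (L1) is clear if no batch exceeds $\rho$. If batch $i\ge1$ is the
first to do so, then in units of $db$ the reserved time is
$1+i\rho+(L+1-i)$, while the work is at most $1+(i-1)\rho+(L+1-i)$.

For \eqref{eq:capacity}, it is enough to check $\phi_0$. If all $K$ loads lie
in an interval of length $2\delta$, then
$\lambda_k\le\max\lambda_{-k}+2\delta$, and every term is at most $1/K$.
Otherwise at most one term is non-zero. Indeed, two non-zero terms would give
two sets of $K-1$ loads, each of diameter at most $\delta$. These sets cover
all the loads, and overlap because $K\ge3$, so all loads would lie within
$2\delta$ of one another.

Put $r=\mu/b$. As $t\to\infty$, the probability that
$|\hat r_i-r|\le\delta/2$ for all $0\le i\le L$ tends to one. On this event,
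slots $1,\dots,L$ all have load $\rho$. Moreover, $\rho$ lies in a fixed
interval of length $\delta$ and is at most $r+2\delta$.
Proposition~\ref{prop:shared} now gives
\begin{align*}
\liminf_{t\to\infty}\eff(Q)
&\ge Kr\,\frac{L+1}{L+2}\,(1-\delta)\Bigl(\frac L{L+2}\Bigr)^{K-1}
\min\Bigl\{1,\frac1{K(r+4\delta)}\Bigr\}\\
&\ge\frac{1-\delta}{1+4K\delta}\Bigl(\frac L{L+2}\Bigr)^{K}\min\{1,Kr\}.
\end{align*}
Choose $\delta$ small in terms of $K$ and $\gamma$.

\emph{Part 3.} Let $a=b/2$ and $c=3b/4$, and write $G_a$ and $G_c$ for the
values of $G$ when $H\equiv a$ and $H\equiv c$. Write $\E^{xy}$ for the run in
which calls take time $x$ in tree 1 and $y$ in tree 2. By \eqref{eq:flux},
\[
G_a\le\E^{ca}[R_1]+\E^{ac}[R_2],\qquad G_c\le\E^{ac}[R_1]+\E^{ca}[R_2].
\]
Under $\E^{xy}$ we have $xR_1+yR_2\le t$, so $cG_a+aG_c\le2t$. If both
efficiencies are at least $\theta$, then $\theta(c/a+a/c)\le2$, which gives
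$\theta\le12/13$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
By Proposition~\ref{prop:blind}, $\A^\circ$ has $G\ge\eta t$ when $H\equiv1$,
and it suffices to find a finite model of the stated kind on which $\A^\circ$
has bias greater than $q$. Put
\[
b=\frac{8K}\eta,\qquad \ell=\Bigl\lfloor\frac tb\Bigr\rfloor+1,\qquad
D=\lfloor t\rfloor,\qquad M=\Bigl\lceil\frac{\eta t}{4Kq}\Bigr\rceil,\qquad
F=M-\ell.
\]
Then $K\ell\le\eta t/4$ and $M\ge16t/\eta$, so
$w:=(K\ell+t)/M\le5\eta/64$. Let $\kappa$ add one modulo $M$, with $\pi$
uniform on $\{0,\dots,M-1\}$. Steps from $\{0,\dots,F-1\}$ take time $1$, and
steps from the remaining $\ell$ states take time $b$. Thus
$\PP(H\ne1)=\ell/M\le q$. We bound the expected number $\nu$ of outputs in
$S=\{0,\dots,D-1\}$.

Let $Z_k$ be input $k$, and call tree $k$ \emph{clean} if $Z_k+R_k<F$. An
unclean tree with $Z_k<F$ starts at or beyond $F-D\ge D$. It cannot cross the
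slow stretch, as $\ell b>t$, so it never visits $S$. Unclean trees therefore
contribute at most $K\ell/M$ to $\nu$.

Fix the seed, a set $C$ of trees, and the inputs outside $C$. Consider the
reference run in which all calls in the trees of $C$ take time $1$, and let
$R_k^*$ be its heights. The set of clean trees equals $C$ exactly when
$Z_k+R_k^*<F$ holds for $k\in C$ and fails for $k\notin C$. In that case the
actual run is the reference run. Hence, given the seed, the clean set $C$ and
the inputs outside it, the variables $R_k,I_k,J_k$ are determined, and each
clean $Z_k$ is uniform on $\{0,\dots,F-R_k-1\}$. Since $F-R_k\ge M/2\ge D$, an
output of a clean tree lies in $S$ with conditional probability
\[
\frac{D-J_k}{F-R_k}\le\frac{D-J_k}M+\frac{2t(\ell+R_k)}{M^2}.
\]
Summing over the outputs, and using $\sum_kR_k\le t$, gives
\[
M\nu\le K\ell+mD-\E\sum_{k\in C}J_k+2tw.
\]
Given the seed, all trees are clean with probability
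$\prod_k(1-(\ell+R_k^*)/M)\ge1-w$, where $R^*_k$ now refers to the run with
$H\equiv1$. So $\E\sum_{k\in C}J_k\ge(1-w)\eta t$, and
\[
mD-M\nu\ge\eta t-\frac{\eta t}4-3tw\ge\frac{33}{64}\,\eta t.
\]
As $M\le\eta t/(2Kq)$, the bias is at least
$(mD-M\nu)/(mM)\ge\frac{33}{32}\,qK/m>q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Convexity gives $\Psi(x)\ge x$ for $x\ge1$, so $q=\eta/(8\Psi(8K/\eta))$ is
allowed in Proposition~\ref{prop:bias}. The resulting model has
$\E[\Psi(H)]\le1+\eta/8$, which proves the lower bound. For the upper bound,
use Proposition~\ref{prop:serial} with $b=(1-\eta)K\ge1$. When $H\equiv1$, the
efficiency is at least
\[
1-\frac bt-e^{-K/b}\ge1-\frac{1-\eta}8-\frac{1-\eta}e\ge\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:serial}]
The number $n_k$ depends only on chains $1,\dots,k-1$. Given those chains,
$X^k_{n_k}$ has law $\pi$, so the $X^k_{n_k}$ are independent draws from $\pi$.
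The output $Y_k$ differs from $X^k_{n_k}$ only if $n_k\ge1$ and
$A^k_{n_k}>n_kb$. This is impossible on $\Q(b)$. In general, the inequalities
of Markov and Jensen give
$\PP(A_n>nb)\le\E[\Psi(A_n/n)]/\Psi(b)\le\E[\Psi(H)]/\Psi(b)$, which bounds the
bias.

On $\Q(b)$ we have $\E[T_{k+1}]=\E[T_k]-\mu\E[n_k]$ and $n_k\ge(T_k-b)/b$.
Hence $\E[T_{k+1}]-b\le(1-\mu/b)(\E[T_k]-b)$, and
\[
\mu G=t-\E[T_{K+1}]\ge(t-b)\bigl[1-(1-\mu/b)^K\bigr].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shared}]
The algorithm can be carried out by (L2) and \eqref{eq:capacity}, and its
outputs are available by (L1). Up to time $K\beta$ it returns its inputs, so
let $s=t-K\beta>0$. Use the coordinates $v_k=u_k-U_k$.

\emph{Step 1: volume is preserved.} Fix the $U_k$ and the entire paths of the
chains. The jumps of the loads define a locally finite family of hyperplanes
$\{v_k=a\}$, which cut $[0,\infty)^K$ into half-open boxes. In each box the
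velocity is constant, with all coordinates positive. Trajectories are therefore
polygonal, and are uniquely determined both forwards and backwards. In
particular, the map $\Phi_s$ that advances a point for time $s$ is injective.

Call a starting point exceptional if its trajectory begins or ends on a
hyperplane, or meets two at once. Trace such a trajectory backwards from the
first incident of this kind. For each of the countably many possible sequences
of earlier crossings, the starting point is an affine function of $K-1$
parameters: a point of one hyperplane, or a point of an intersection of two
together with the elapsed time. The exceptional points thus form a null set.

Near any other point, $\Phi_s$ is a composition of translations and of
short-time maps that cross a single hyperplane $\{v_k=a\}$. If the velocity
changes there from $w^-$ to $w^+$, such a map over time $\sigma$ is
\[
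v\longmapsto v+\sigma w^++\frac{a-v_k}{w_k^-}\,(w^--w^+).
\]
Its determinant is $w_k^+/w_k^-$. This equals one, because only $\lambda_k$
changes at the crossing, and the speed of clock $k$ does not depend on
$\lambda_k$. Off a null set, then, $\Phi_s$ is injective and locally affine
with determinant one.

\emph{Step 2: the law is preserved.} Let $\xi^k_j$ record the states and hold
times of block $j$ of chain $k$, including its initial state, and put
\[
\omega(v)=\bigl(\xi^k_{\lfloor(U_k+v_k)/\beta\rfloor},\;
(U_k+v_k)\bmod\beta\bigr)_{k=1}^K.
\]
The block sequences are independent and stationary, and the $U_k$ are
independent and uniform. The law of the field $\omega$ is thus invariant under
shifts by $[0,\infty)^K$. The velocity at $v$ is a function of $\omega(v)$. It
follows that, for bounded measurable $f$, the value of
$\E f(\omega(\Phi_s(v)))$ does not depend on $v$. Let $V$ be the set of
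non-exceptional points of $[0,N]^K$. By Step 1,
\[
\E f(\omega(\Phi_s(0)))
=\frac1{N^K}\,\E\int_Vf(\omega(\Phi_s(v)))\,\dd v
=\frac1{N^K}\,\E\int_{\Phi_s(V)}f(\omega(v))\,\dd v.
\]
The set $\Phi_s(V)$ has volume $N^K$ and lies in $[0,N+s]^K$. As $N\to\infty$,
the right side therefore tends to $\E f(\omega(0))$. So $\omega(\Phi_s(0))$ has
the law of $\omega(0)$. In particular, the initial states of the current blocks
are independent draws from $\pi$.

\emph{Step 3: progress.} By Step 2, the loads at each time are independent
copies of $\Lambda_1$, so
$\E[u_k-U_k]=s\,\E[\phi(\Lambda_1,\dots,\Lambda_{K-1})]$. Both $U_k$ and
$u_k\bmod\beta$ are uniform on $[0,\beta)$. Hence
$\beta\,\E\lfloor u_k/\beta\rfloor=\E[u_k-U_k]$, which gives the formula.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shared}]
Conditions (L1) and (L2) are immediate, and \eqref{eq:capacity} follows from
$1+\sum_{j\ne k}\lambda_j\ge\sum_j\lambda_j$. The $\Lambda_j$ are Bernoulli
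with mean $r=\mu/b$, so
\[
\E[\phi]=\int_0^1(1-r+rx)^{K-1}\,\dd x=\frac{1-(1-r)^K}{Kr}.
\]
Substitute this into Proposition~\ref{prop:shared}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
By Proposition~\ref{prop:blind}, it suffices to prove a strict inequality for
$\A^\circ$ on a finite model. Take states $\{0,1\}$. With probability $q$, a
call takes time $t+1$ and returns $1$. With probability $q$, it takes time $1$
and returns $0$. Otherwise it takes time $1$ and leaves the state unchanged.
The kernel is symmetric, so it is reversible for the uniform target.

Long calls never complete. Given the seed and all hold times, the inputs remain
uniform, and each short call independently resets the state to $0$ with
probability $q/(1-q)\ge q$. An output at depth $J$ thus equals $1$ with
conditional probability at most $(1-q)^J/2$. Since $qJ\le1/2$, we have
$1-(1-q)^J\ge3qJ/4$. The bias is therefore at least $3qG/(8m)$.

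Given the seed, the run with $H\equiv1$ completes at most $t$ calls. If those
calls are all short in the present model, the two runs coincide. This has
probability at least $1-qt\ge1/2$, so $G\ge\eta t/2$. The bias is at least
$3\eta tq/(16m)$, which exceeds $\eta tq/(6m)$.
\end{proof}

\end{document}
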